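# Optimal Prediction of Random Unknowns in Arbitrary Designs via a Tilted H-Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The h-likelihood of Lee and Lee (2023) is meant to give, from one maximization, estimators of fixed unknowns and predictors of random unknowns that are jointly normal and efficient in large samples. We correct and strengthen their theorem for normal, Poisson and logistic mixed models. We introduce a tilted h-likelihood, whose maximizer consists exactly of the maximum likelihood estimator and the conditional mean. Under leverage conditions on an otherwise arbitrary design, every studentized linear combination of its errors is asymptotically normal, and the procedure is locally asymptotically minimax among all predictors. The combination may involve all $n$ random effects, and the replication $m$ may diverge arbitrarily slowly relative to $n$. The generalized Cramér-Rao lower bound is replaced by an attainable bound, with a finite-sample error that does not depend on the dimension. The original h-likelihood has the same asymptotic properties when $n=o(m)$, and a Poisson example shows that this threshold is sharp.

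## 1 Introduction

A mixed model is often fitted in order to learn about its random effects, such as the ability of a student, the risk in a region, or an average of many such quantities. For linear mixed models (LMMs) with given variance components, the equations of Henderson (1975) solve this problem in every design. They give the best linear unbiased predictor of any combination of fixed and random effects, and the inverse of their coefficient matrix is the covariance matrix of the errors.

Lee and Nelder (1996) introduced the h-likelihood to carry this procedure over to non-normal responses, and Meng (2009) examined the obstacles. Lee and Lee (2023) modified it so that joint maximization returns the exact maximum likelihood estimator (MLE) of the fixed unknowns $\theta$. Their Theorem 2 is a generalized Cramér-Rao lower bound (GCRLB), based on the expected h-information $\mathcal I_\theta$. Their Theorem 3 states that the errors of the maximum h-likelihood estimators (MHLEs) of $\theta$ and of the random unknowns $v$ are asymptotically $N(0,\mathcal I_\theta^{-1})$, as the number $n$ of random unknowns and the replication $m$ diverge.

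The error vector has growing dimension, so one would like this statement to hold for every linear combination, as in Henderson's theory. There are two obstructions. The first is known: the information about a random effect depends on its value and does not settle at its expectation. The second is that the MHLE of $v$ is a conditional mode, and its small displacement from the conditional mean accumulates over many effects. This paper removes both, with no assumption of independent clusters and no restriction on the relative sizes of $m$ and $n$.

Section 2 describes the model and earlier results. Section 3 defines the tilted h-likelihood. Section 4 derives an attainable lower bound and then states our main result, Theorem 3, on joint normality and optimality. Section 5 determines when the original MHLEs share these properties, and Section 6 concludes. Proofs are collected in the Appendix.

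## 2 Backgrounds

### 2.1 Model and h-likelihood

Given $v\in\mathbb R^n$, let $y_1,\dots,y_N$ be independent, with densities proportional to $\exp\{y_k\eta_k-b(\eta_k)\}$, where

$$
\eta=X\beta+Zv,\qquad v\sim N(0,Q^{-1}),\qquad Q=Q_\alpha=Q^{(0)}+\sum_{j=1}^r\alpha_jQ^{(j)}. \tag{1}
$$

The function $b(\eta)$ is $\eta^2/2$, $e^\eta$ or $\log(1+e^\eta)$. The matrices $X$ and $Z$ are nonrandom, with rows $x_k^\top$ and $z_k^\top$, and $X$ has full column rank $p$. The symmetric matrices $Q^{(j)}$ are known, and those with $j\ge1$ are linearly independent. The fixed unknown is $\theta=(\beta,\alpha)$, subject to $Q_\alpha>0$. We allow $p=0$ or $r=0$.

Let $L_e(\theta,v)=f_\theta(y,v)$ be the extended likelihood and $\ell(\theta)=\log f_\theta(y)$. Write $\mu_\theta$, $V_\theta$ and $\widetilde v_\theta$ for the mean, covariance matrix and mode of $v$ given $y$. With the modification term proposed by Lee and Lee (2023), the h-likelihood is

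$$
h(\theta,v)=\log L_e(\theta,v)-\log f_\theta(\widetilde v_\theta\mid y). \tag{2}
$$

Put $w_k=b''(\eta_k)$, $W=\operatorname{diag}(w_k)$ and

$$
H=Z^\top WZ+Q,\qquad J=X^\top WX-X^\top WZH^{-1}Z^\top WX,\qquad \tau_k=z_k^\top H^{-1}z_k .
$$

These are functions of $(\theta,v)$, and $H$ is the $v$-block of the h-information. A bar indicates that $W$ is replaced by the identity matrix $\mathrm{Id}$. Thus $\bar H$, $\bar J$ and $\bar\tau_k$ are nonrandom. They belong to the *working LMM*, which has the same design and unit error variance. We measure replication by the reciprocal of the largest leverage,

$$
m=1/\max_k\bar\tau_k .
$$

In a one-way layout with $Q=\alpha\,\mathrm{Id}$, this is the smallest cluster size plus $\alpha$.

### 2.2 Existing asymptotic results

For fixed unknowns, Jiang, Wand and Bhaskaran (2022) obtained the limit law of the MLE with independent clusters. Gao, Mo and Lyu (2026) removed their rate restriction and allowed non-normal random effects. Jiang (2025) proved asymptotic normality of the MLE with crossed effects. These limit theorems do not concern prediction errors.

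For random unknowns, the closest work is that of Ning, Hui and Welsh (2024). They showed that the error of the penalized quasi-likelihood predictor can converge to a normal scale mixture. Their theorem treats finitely many effects in independent clusters of comparable size, with $n/m^2\to0$ and with $b''$ bounded away from zero and infinity. Cui and Xu (2026) treat the latent vector of one subject among independent subjects, with polynomially related numbers of subjects and items. In the Bayesian literature, Katsevich (2023) approximates the whole posterior by a normal law when $n^2=o(N)$, and Sáenz and Sur (2026) describe its marginals for random designs with $n$ proportional to $N$.

In fixed dimension it is known that the Bayesian Cramér-Rao bound is generally not attained, and that the expected inverse information is the right limit (Bacharach et al., 2019). Aharon and Tabrikian (2024) reach that limit by using the inverse information as the weight in the inequality of Bobrovsky, Mayer-Wolf and Zakai (1987). We use the same weight, and control the remainder uniformly over dimensions and designs.

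## 3 Tilted h-likelihood

**Definition.** The tilted h-likelihood is

$$
h^\dagger(\theta,v)=\inf_{s\in\mathbb R^n}\ \log\int L_e(\theta,v')\exp\{s^\top(v'-v)\}\,dv' . \tag{3}
$$

**Lemma 1.** *We have $h^\dagger(\theta,v)\le\ell(\theta)$, with equality if and only if $v=\mu_\theta$. Let $\dot\mu=\partial\mu_\theta/\partial\theta^\top$. If $J_\ell=-\nabla^2\ell(\theta)$ is invertible, then*

$$
\{-\nabla^2h^\dagger(\theta,\mu_\theta)\}^{-1}=
\begin{pmatrix}J_\ell^{-1}&J_\ell^{-1}\dot\mu^\top\\ \dot\mu J_\ell^{-1}&V_\theta+\dot\mu J_\ell^{-1}\dot\mu^\top\end{pmatrix}. \tag{4}
$$

Write $\gamma=(\theta,v)$. By the lemma, joint maximization of $h^\dagger$ gives $\widehat\gamma=(\widehat\theta,\mu_{\widehat\theta})$, where $\widehat\theta$ is the MLE. We call $\widehat\gamma$ the *tilted MHLE* and put $\widehat I=-\nabla^2h^\dagger(\widehat\gamma)$.

The ingredients of (3) are classical. The difference $\ell-h^\dagger$ is the Legendre transform that appears in saddlepoint approximation (Daniels, 1954), and Thorson and Kristensen (2016) use exponential tilting to correct conditional modes. The predictor $\mu_{\widehat\theta}$ is the empirical best predictor. The last block of (4) has the form proposed by Kass and Steffey (1989) and Booth and Hobert (1998).

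**Example 1 (conjugate models).** In an LMM, both (2) and (3) equal $\ell(\theta)-\frac12(v-\mu_\theta)^\top V_\theta^{-1}(v-\mu_\theta)$. Definition (3) also makes sense outside (1). In the Poisson-gamma model, $u_i\mid y$ is gamma with some shape $a_i$ and rate $b_i$, and (3) applied to $u$ gives

$$
\ell(\theta)-\sum_i\{b_iu_i-a_i-a_i\log(b_iu_i/a_i)\}.
$$

This is (2) on the scale $v_i=\log u_i$. The tilted h-likelihood therefore reproduces the two leading examples of Lee and Lee (2023). ∎

## 4 Asymptotic properties of tilted MHLEs

### 4.1 An attainable lower bound

We assume throughout that, for a constant $K$,

**(A1)** $|x_k^\top\beta|\le K$ and $z_k^\top Q^{-1}z_k\le K$ for all $k$.

This bounds only the mean and variance of each $\eta_k$, so the weights $w_k$ may come arbitrarily close to zero. For $m\ge2$, put

$$
\varepsilon=\min\left\{\frac1{\log m},\ \frac{\exp\sqrt{2K\log N}}{m}\right\}. \tag{5}
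$$

Then $\varepsilon\to0$ as $m\to\infty$, whatever $n$ and $N$ may be. If $m$ is at least a fixed positive power of $N$, then $\varepsilon=m^{-1+o(1)}$.

**Theorem 2.** *Assume A1. There is a constant $C$, depending only on $K$, such that (a) and (b) hold in every design with $m\ge2$.*

*(a) In the order of positive semi-definite matrices,*

$$
(1-C\varepsilon)\,\mathrm E(H^{-1})\le \mathrm E(V_\theta)\le \mathrm E(H^{-1}).
$$

*(b) For every $q\le n$ and every nonrandom $q\times n$ matrix $L_v$ of rank $q$, the Kullback-Leibler divergence satisfies*

$$
\mathrm E\,\mathrm{KL}\left\{\operatorname{Law}(L_vv\mid y)\ \big\|\ N(L_v\mu_\theta,\,L_vV_\theta L_v^\top)\right\}\le Cq\varepsilon .
$$

*(c) For Poisson responses, take any sequence of designs in which $m$ is bounded, and let $L_v=z_k^\top$ with $\bar\tau_k=1/m$. Then the left side in (b) stays bounded away from zero.*

The mean squared error matrix of any predictor of $v$, biased or not, is at least $\mathrm E(V_\theta)$, and $\mu_\theta$ attains this value. Part (a) therefore identifies the best possible accuracy for given $\theta$, in all directions at once. The GCRLB in that situation is the smaller matrix $\{\mathrm E(H)\}^{-1}$.

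For Poisson responses, parts (b) and (c) show that $m\to\infty$ is necessary and sufficient for conditional normality of all linear combinations. This parallels the leverage criterion of Huber (1973) for least squares.

**Example 2 (one-way Poisson model).** Take $n$ clusters of size $m_0$, with $\eta_{ij}=\beta+v_i$ and independent $v_i\sim N(0,1/\alpha)$. Here $m=m_0+\alpha$. For given $\theta$ and $m\to\infty$, the least mean squared error for $v_1$ is asymptotic to

$$
\mathrm E\{(m_0e^{\beta+v_1}+\alpha)^{-1}\}\sim m^{-1}e^{-\beta+1/(2\alpha)} .
$$

The GCRLB is asymptotic to $m^{-1}e^{-\beta-1/(2\alpha)}$. In the limit, every predictor exceeds it by a factor of at least $\exp\{\operatorname{Var}(v_1)\}$. ∎

### 4.2 Asymptotic normality and optimality

We now let $\theta$ be unknown. Consider a sequence of models with $p$, $r$ and $K$ fixed and true value $\theta_0$. Put $A=\bar H^{-1}Z^\top X$, and let $\widetilde x_k^\top$ be the rows of $\widetilde X=X-ZA$. For $d\in\mathbb R^r$, put $\dot Q_d=\sum_jd_jQ^{(j)}$ and $R_d=Q^{-1/2}\dot Q_dQ^{-1/2}$. With $\|\cdot\|$ denoting the operator norm, we assume at $\theta_0$ that

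**(A2)** $\displaystyle\max_k x_k^\top\bar J^{-1}x_k\to0$ and $\displaystyle\max_k(\bar\tau_k+\widetilde x_k^\top\bar J^{-1}\widetilde x_k)\to0$;

**(A3)** $\displaystyle\sup_{d\ne0}\frac{\|R_d\|^2+\operatorname{tr}(\dot Q_d\bar H^{-1}\dot Q_dQ^{-1})}{\operatorname{tr}(R_d^2)}\to0$.

The quantities in A2 are the error variances for $x_k^\top\beta$ and $\eta_k$ in the working LMM. In particular, A2 implies $m\to\infty$. Condition A3 says that each variance parameter governs many random effects, which are on average well predicted. It is void when $r=0$.

Define the $r\times r$ matrix $F$ by $d^\top Fd=\frac12\operatorname{tr}(R_d^2)$, and let

$$
I_*=\begin{pmatrix}X^\top WX&0&X^\top WZ\\0&F&0\\Z^\top WX&0&H\end{pmatrix},\qquad D=\operatorname{diag}(\bar J,F),\qquad\theta_t=\theta_0+D^{-1/2}t .
$$

The matrix $I_*$ is evaluated at the true $(\theta_0,v)$, and $\bar I$ is its version with unit weights.

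**Theorem 3.** *Assume A1–A3. Fix $q$, and let $L$ be any sequence of nonrandom $q\times(p+r+n)$ matrices, scaled so that $L\bar I^{-1}L^\top=\mathrm{Id}$. Put $\Omega=LI_*^{-1}L^\top$.*

*(a) There is a sequence $\widehat\theta$ with $D^{1/2}(\widehat\theta-\theta_0)=O_p(1)$ that, with probability tending to one, is a strict local maximizer of $\ell$. If $r=0$, it is the global maximizer. Parts (b) and (c) hold for every such sequence.*

*(b) Both $\Omega$ and $\Omega^{-1}$ are $O_p(1)$, $L\widehat I^{-1}L^\top-\Omega=o_p(1)$, and*

$$
(L\widehat I^{-1}L^\top)^{-1/2}L(\widehat\gamma-\gamma)\overset d\to N(0,\mathrm{Id}), \tag{6}
$$

*asymptotically independently of $\Omega$.*

*(c) Let $\psi\ge0$ be a bounded, uniformly continuous loss with symmetric convex sublevel sets. Put $\mathcal R=\mathrm E\,\psi(\Omega^{1/2}\xi)$, with $\xi$ standard normal and independent of $\Omega$. Every sequence of predictors $\check\zeta(y)$ satisfies*

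$$
\lim_{\rho\to\infty}\liminf\Big\{\sup_{|t|\le\rho}\mathrm E_{\theta_t}\psi(\check\zeta-L\gamma)-\mathcal R\Big\}\ge0 .
$$

*The tilted MHLE attains this bound: for every $\rho$,*

$$
\sup_{|t|\le\rho}\big|\mathrm E_{\theta_t}\psi(L\widehat\gamma-L\gamma)-\mathcal R\big|\to0 .
$$

For $q=1$, the scaling of $L$ cancels in (6). Since the sequence $L$ is arbitrary, the coverage of the Wald interval for $c^\top\gamma$ tends to its nominal level uniformly over all nonzero $c\in\mathbb R^{p+r+n}$. Taking truncated squared errors in (c) shows that $\mathrm E(I_*^{-1})$ is the attainable replacement for $\mathcal I_\theta^{-1}$.

**Example 3 (crossed factors).** Take $r$ crossed random intercepts with fixed positive variances, bounded covariates and fixed $\beta$. Let $N_i$ be the number of observations at level $i$, and $N_{ii'}$ the number shared by two distinct levels. Suppose that the number of levels of each factor diverges, that $\lambda_{\min}(\bar J)\to\infty$, and that

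$$
\delta=\max_{i\ne i'}\ (1+N_{ii'})/N_i\to0 .
$$

In the working LMM, the diagonal entry of $\bar I^{-1}$ for $v_i$ is the least mean squared error of a linear unbiased predictor (Henderson, 1975). One such predictor is the average of the generalized least squares residuals at level $i$. Since $\sum_{i'\ne i}(N_{ii'}/N_i)^2\le(r-1)\delta$, its mean squared error is $O\{\delta+1/\lambda_{\min}(\bar J)\}$.

The diagonal entries of $\bar I^{-1}$ and $\bar H^{-1}$ therefore tend to zero uniformly, which gives A2 and A3. Theorem 3 thus covers sparse and unbalanced crossed designs in which the smallest $N_i$ diverges arbitrarily slowly. The case $r=1$ includes Example 2, where $\bar J=nm_0\alpha/(m_0+\alpha)$. ∎

## 5 Limitation of mode-based MHLEs

The MHLE from (2) is $\widetilde\gamma=(\widehat\theta,\widetilde v_{\widehat\theta})$. Its behavior is controlled by $\chi=\sum_k\bar\tau_k^2$. Since $\sum_k\bar\tau_k\le n$, we have $\chi\le n/m$.

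**Theorem 4.** *(a) Assume A1–A3 and $\chi\to0$. Then Theorem 3(b) and (c) remain true with $\widetilde\gamma$ and $-\nabla^2h(\widetilde\gamma)$ in place of $\widehat\gamma$ and $\widehat I$.*

*(b) In Example 2, let $\theta_0$ be fixed and unknown, and let $m,n\to\infty$. Let $\widehat\zeta$ and $\widetilde\zeta$ be the tilted and mode-based predictors of $\zeta=\beta+n^{-1}\sum_iv_i$. If $\liminf n/m>0$, then $\liminf\mathrm P(\widetilde\zeta>\zeta)>1/2$. If $n/m\to\infty$, then*

$$
\sqrt{nm}\,(\widetilde\zeta-\zeta)\overset p\to+\infty,\qquad\text{whereas}\qquad\sqrt{nm}\,(\widehat\zeta-\zeta)=O_p(1).
$$

In this model, therefore, the original MHLEs satisfy (6) for all linear combinations if and only if $n=o(m)$. Part (b) concerns the sign of the error, so no choice of standard error can restore a centered normal limit.

## 6 Conclusion

The tilted h-likelihood extends Henderson's theory, in an asymptotic sense, to Poisson and logistic mixed models with general designs. One maximization gives an optimal predictor of every linear combination of fixed and random unknowns, and one Hessian gives valid intervals. The conditions involve only the working LMM.

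Our theorems assume normal random effects, a canonical link and known dispersion. This class is narrower than the hierarchical models discussed by Lee and Lee (2023). When variance parameters are estimated, Theorem 3 concerns a local maximizer, and we have not shown that it is global. We also do not claim that the rate (5) is optimal. Finally, (3) involves integrals of the same kind as the modification term in (2), and its efficient computation deserves further study.

## Appendix: Proofs

Write $\langle\cdot\rangle=\mathrm E(\cdot\mid y)$, $\|\cdot\|_j$ for the $L^j$ norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Let $U=-\log L_e$, so that $\nabla_v^2U=H$.

In all three families, $\kappa_k=b'''(\eta_k)/b''(\eta_k)$ lies in $[-1,1]$, and $|b^{(j)}|\le C_jb''$ for $j\ge3$. The conditional density of $v$ has Gaussian tails, and the functions integrated against it grow at most exponentially. This justifies the integrations by parts and the differentiations under the integral sign below.

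We use three published results.

- **(BL)** Under a density proportional to $e^{-U}$ with $\nabla^2U=H>0$, we have $\operatorname{Var}(g)\le\mathrm E(\nabla g^\top H^{-1}\nabla g)$ (Brascamp and Lieb, 1976).
- **(LS)** Under the standard normal law, $\operatorname{Ent}(g^2):=\mathrm E(g^2\log g^2)-\mathrm Eg^2\log\mathrm Eg^2\le2\mathrm E|\nabla g|^2$ (Gross, 1975). Consequently, a density on $\mathbb R^q$ with covariance $V$ and Fisher information for location $\mathcal J$ has divergence at most $\frac12\{\operatorname{tr}(V\mathcal J)-q\}$ from the normal law with the same mean and covariance.
- **(LC)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave variable $T$ with mean zero and variance one has $\mathrm P(|T|>x)\le e^{1-x}$ (Lovász and Vempala, 2007).

We also use Le Cam's third lemma and Anderson's lemma (van der Vaart, 1998, Theorem 6.6 and Lemma 8.5).

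### A.1 Proof of Lemma 1

We have

$$
\ell(\theta)-h^\dagger(\theta,v)=\sup_s\{s^\top v-\mathcal K_\theta(s)\},
$$

where $\mathcal K_\theta$ is the conditional cumulant generating function. The expression in braces is concave in $s$, and at $s=0$ it has value zero and gradient $v-\mu_\theta$. This proves the first assertion.

By the implicit function theorem, the supremum is smooth near $(\theta,\mu_\theta)$ and equals $\frac12(v-\mu_\theta)^\top V_\theta^{-1}(v-\mu_\theta)+O(|v-\mu_\theta|^3)$. Hence

$$
-\nabla^2h^\dagger(\theta,\mu_\theta)=\begin{pmatrix}J_\ell+\dot\mu^\top V_\theta^{-1}\dot\mu&-\dot\mu^\top V_\theta^{-1}\\-V_\theta^{-1}\dot\mu&V_\theta^{-1}\end{pmatrix},
$$

and block inversion gives (4). The same computation gives (4) for $h$, with $\mu_\theta$ replaced by $\widetilde v_\theta$ and $V_\theta$ by $H(\theta,\widetilde v_\theta)^{-1}$. ∎

### A.2 Preliminary bounds

In A.2 and A.3, constants depend only on $K$ and on the exponent $j$ where indicated.

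Since $w_k^{\pm1}\le Ce^{|\eta_k|}$, condition A1 gives

$$
\|w_k^{\pm1}\|_j\le Ce^{jK/2}\qquad(j\ge1). \tag{7}
$$

Let $B=\binom{W^{1/2}Z}{Q^{1/2}}$ and $B_-=\binom{W^{-1/2}Z}{Q^{1/2}}$. The matrix $\Pi_B=BH^{-1}B^\top$ is an orthogonal projection, and $\bar HH^{-1}\bar H=B_-^\top\Pi_BB_-$. Therefore

$$
H^{-1}\le\bar H^{-1}(Z^\top W^{-1}Z+Q)\bar H^{-1}. \tag{8}
$$

By Minkowski's inequality, for nonrandom $c$,

$$
\|c^\top H^{-1}c\|_j\le Ce^{jK/2}\,c^\top\bar H^{-1}c . \tag{9}
$$

Suppose that $L_v\bar H^{-1}L_v^\top=\mathrm{Id}_q$, and put $\Sigma=L_vH^{-1}L_v^\top$. The matrix $\bar G=\binom{Z}{Q^{1/2}}\bar H^{-1}L_v^\top$ has orthonormal columns, and

$$
\Sigma^{\pm1}\le\bar G^\top\operatorname{diag}(W^{\mp1},\mathrm{Id})\bar G .
$$

The upper sign follows from (8). For the lower sign, use $x^\top\Sigma^{-1}x=\min\{a^\top Ha:L_va=x\}$ and take $a=\bar H^{-1}L_v^\top x$. Jensen's inequality, applied in an eigenbasis of the right side, gives $\operatorname{tr}\Sigma^{\pm j}\le\operatorname{tr}\{\bar G^\top\operatorname{diag}(W^{\mp j},\mathrm{Id})\bar G\}$. Thus

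$$
\mathrm E\operatorname{tr}\Sigma^{\pm j}\le C_jq . \tag{10}
$$

This argument does not use the invertibility of $Q$. Replacing $Z$ by $(X,0,Z)$ and $Q$ by $\operatorname{diag}(0,F,Q)$ shows that (10) also holds for $\Omega$.

For nonrandom $(s,c)\in\mathbb R^p\times\mathbb R^n$, define

$$
\begin{aligned}
\Phi(s,c)&=\min_a\Big\{\sum_kw_k(x_k^\top s+z_k^\top a)^2+a^\top Qa-2c^\top a\Big\}\\
&=s^\top Js+2c^\top H^{-1}Z^\top WXs-c^\top H^{-1}c .
\end{aligned} \tag{11}
$$

The minimizer is $a=H^{-1}(c-Z^\top WXs)$. Put

$$
u=Xs+Za,\qquad e=e(s,c)=\binom{W^{1/2}u}{Q^{1/2}a},\qquad\nu^2=s^\top\bar Js+c^\top\bar H^{-1}c .
$$

Since $B^\top e(s,0)=0$ and $e(0,c)=BH^{-1}c$, we have $|e|^2=s^\top Js+c^\top H^{-1}c$. Moreover $\bar J=\widetilde X^\top\widetilde X+A^\top QA$, and the trial value $a=-As$ gives $J\le\widetilde X^\top W\widetilde X+A^\top QA$. By (7) and (9), $\||e|^2\|_j\le C_j\nu^2$.

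When the weights and $Q$ vary, differentiation of the minimum gives

$$
d\Phi=\sum_{k\le N}e_k^2\,d\log w_k+a^\top(dQ)a . \tag{12}
$$

Suppose that every weight, and $Q$ in the matrix order, changes by a factor between $e^{-\delta}$ and $e^\delta$, where $\delta\le1$. Along the connecting segment, $J$ and $H^{-1}$ stay within the same factors. So the new value $\Phi'$ satisfies

$$
|\Phi'-\Phi|\le C\delta|e|^2 . \tag{13}
$$

The next lemma removes the dependence on dimension. It shows that $e$ cannot concentrate on the observations that happen to have atypical weights. Its entropy step is the device used by Russo and Zou (2016) to bound selection bias.

**Lemma 5.** *Let $G$ have columns $e(s_i,c_i)$ for $q$ linearly independent nonrandom pairs. Put $G_\circ=G(G^\top G)^{-1/2}$ and $\Pi=G_\circ G_\circ^\top$. For any nonnegative functions $Y_k$ of $v$,*

$$
\mathrm E\sum_{k\le N}\Pi_{kk}Y_k\le q\Big(K+\max_k\log\mathrm E\exp Y_k\Big).
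$$

*The matrix $M=G_\circ^\top\operatorname{diag}(\tau_1,\dots,\tau_N,0,\dots,0)G_\circ$ satisfies $\mathrm E\operatorname{tr}M^2\le Cq\varepsilon^2$.*

*Proof.* Let a dot denote differentiation in $v$ along a direction $\dot v$. Let $\Delta$ be diagonal, with entries $\kappa_kz_k^\top\dot v$ for $k\le N$ and zero afterwards. Differentiating $Z^\top Wu+Qa=c$ gives $H\dot a=-B^\top\Delta e$. Hence

$$
\dot G=(\tfrac12\mathrm{Id}-\Pi_B)\Delta G .
$$

With $G^+=(G^\top G)^{-1}G^\top$, the derivative $\dot\Pi$ is the sum of $(\mathrm{Id}-\Pi)\dot GG^+$ and its transpose. These two matrices are orthogonal in the Frobenius inner product. Since $\mathrm{Id}-2\Pi_B$ is an isometry,

$$
\|\dot\Pi\|_{\mathrm F}^2\le\tfrac12\|\Delta\Pi\|_{\mathrm F}^2\le\tfrac12\sum_{k\le N}(z_k^\top\dot v)^2\Pi_{kk}.
$$

Sum over the columns $\dot v$ of $Q^{-1/2}$. By A1, the squared gradients of the entries of $\Pi$, taken with respect to the standard normal vector $Q^{1/2}v$, add up to at most $Kq/2$. By (LS), $\sum_{k,l}\operatorname{Ent}(\Pi_{kl}^2)\le Kq$.

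Jensen's inequality gives $\mathrm E(g^2Y)\le\operatorname{Ent}(g^2)+\mathrm E(g^2)\log\mathrm E\exp Y$. Apply this with $g=\Pi_{kl}$ and $Y=Y_k$, and sum using $\sum_l\Pi_{kl}^2=\Pi_{kk}$. This proves the first assertion.

For the second, note that $\tau_k\le K$, so we may assume that $m$ exceeds any given constant. By (9) with $j=(\log m)/(2K)$,

$$
\mathrm P(\tau_k>m^{-1/2})\le(Cm^{-1/4})^j\le\exp\{-(\log m)^2/(16K)\}.
$$

Thus $Y_k=\tau_k(\log m)^2/(16K^2)$ has $\mathrm E\exp Y_k\le C$. It follows that

$$
\mathrm E\operatorname{tr}M^2\le K\,\mathrm E\sum_k\Pi_{kk}\tau_k\le Cq/(\log m)^2 .
$$

Also $\operatorname{tr}M^2\le q\max_k\tau_k^2$, and (9) gives $\|\max_k\tau_k\|_2\le CN^{1/j}e^{jK/2}/m$ for $j\ge2$. Taking $j=2+\sqrt{2(\log N)/K}$ gives the other term in (5). ∎

**Lemma 6.** *Let $a(v)$ minimize the expression in (11) over a fixed affine subspace, possibly all of $\mathbb R^n$. Put $u=Xs+Za$ and $\delta_a=a^\top\nabla U-\operatorname{div}a$. Then*

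$$
\langle\delta_ag\rangle=\langle a^\top\nabla g\rangle,\qquad\langle\delta_a^2\rangle\le\Big\langle a^\top Ha+\sum_kw_ku_k^2\tau_k\Big\rangle .
$$

*Proof.* The first formula is integration by parts. Take $g=\delta_a$ in it, and integrate the term $\sum_{i,j}a_i(\partial_ia_j)\partial_jU$ by parts once more. The second derivatives of $a$ cancel, leaving the Bochner identity

$$
\langle\delta_a^2\rangle=\langle a^\top Ha+\operatorname{tr}\{(\nabla a)^2\}\rangle .
$$

Let the columns of $\mathcal N$ be a basis of the direction space, and put $H^\sharp=\mathcal N(\mathcal N^\top H\mathcal N)^{-1}\mathcal N^\top\le H^{-1}$, with $H^\sharp=0$ if that space is trivial. Differentiating the first-order condition gives $\nabla a=-H^\sharp Z^\top\operatorname{diag}(\kappa_kw_ku_k)Z$. The matrix $(p_{kl})=BH^\sharp B^\top$ is an orthogonal projection with $p_{kk}\le w_k\tau_k$ for $k\le N$. Therefore

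$$
\operatorname{tr}\{(\nabla a)^2\}=\sum_{k,l\le N}p_{kl}^2\,\kappa_ku_k\,\kappa_lu_l\le\sum_{k\le N}p_{kk}u_k^2\le\sum_kw_k\tau_ku_k^2 .\qquad∎
$$

**Lemma 7.** *Let $\Psi(s,c)=-s^\top(\nabla_\beta^2\ell)s-2c^\top(\partial\mu_\theta/\partial\beta^\top)s-c^\top V_\theta c$. Then*

$$
\Psi\ge\langle\Phi\rangle,\qquad\mathrm E(\Psi-\Phi)\le C\varepsilon\nu^2,\qquad\mathrm E|\Psi-\Phi|\le C\varepsilon^{1/2}\nu^2 .
$$

*Proof.* Assume $(s,c)\ne0$, and put $g=s^\top\nabla_\beta\log L_e+c^\top v$. Then $\nabla_vg=Ha$, where $a$ is the unrestricted minimizer. Differentiation under the integral (Louis, 1982) gives $\Psi=\langle s^\top X^\top WXs\rangle-\operatorname{Var}(g\mid y)$. Since $\Phi=s^\top X^\top WXs-a^\top Ha$,

$$
\Psi-\langle\Phi\rangle=\langle a^\top Ha\rangle-\operatorname{Var}(g\mid y).
$$

This is nonnegative by (BL). On the other hand, $\langle\delta_a\rangle=0$, so $\operatorname{Var}(g\mid y)\ge2\langle\delta_ag\rangle-\langle\delta_a^2\rangle$. By Lemma 6,

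$$
\Psi-\langle\Phi\rangle\le\langle|e|^2M\rangle,\qquad M=\sum_{k\le N}e_k^2\tau_k/|e|^2 .
$$

Lemma 5 with $q=1$ and the Cauchy-Schwarz inequality give the second assertion.

By (12), $\nabla_v\Phi=\sum_k\kappa_ke_k^2z_k$. Hence $\nabla_v\Phi^\top H^{-1}\nabla_v\Phi\le(\sum_ke_k^2\tau_k^{1/2})^2\le|e|^4M$. By (BL) and Lemma 5, $\mathrm E\operatorname{Var}(\Phi\mid y)\le C\varepsilon\nu^4$. Together with the first two assertions, this gives the third. ∎

### A.3 Proof of Theorem 2

**(a)** Lemma 7 with $s=0$ gives $0\le\mathrm E(H^{-1})-\mathrm E(V_\theta)\le C\varepsilon\bar H^{-1}$. By (7), $\mathrm EH\le C\bar H$. Therefore $\bar H^{-1}\le C(\mathrm EH)^{-1}\le C\,\mathrm E(H^{-1})$.

**(b)** The divergence is invariant under invertible linear maps, so assume $L_v\bar H^{-1}L_v^\top=\mathrm{Id}$. Use Lemma 5 with $G=BH^{-1}L_v^\top$, for which $G^\top G=\Sigma$.

Apply Lemma 6 with $s=0$, $c=0$ and the affine subspace $\{a:L_va=x\}$. The minimizer is $a=H^{-1}L_v^\top\Sigma^{-1}x$. For $T=L_vv$ and any test function $g$, we get $\langle\delta_ag(T)\rangle=\langle x^\top\nabla g(T)\rangle$. This means that $\mathrm E(\delta_a\mid T,y)=-x^\top\nabla\log f(T\mid y)$. The Fisher information of $f(T\mid y)$ therefore satisfies

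$$
\mathcal J\le\langle\Sigma^{-1}+\Sigma^{-1/2}M\Sigma^{-1/2}\rangle .
$$

By (BL), $\operatorname{Var}(T\mid y)\le\langle\Sigma\rangle$. Hence (LS) gives

$$
2\,\mathrm{KL}\le\big[\operatorname{tr}(\langle\Sigma\rangle\langle\Sigma^{-1}\rangle)-q\big]+\big\langle\operatorname{tr}(M\,\Sigma^{-1/2}\langle\Sigma\rangle\Sigma^{-1/2})\big\rangle .
$$

By Hölder's inequality for traces, Jensen's inequality, Lemma 5 and (10), the last term has expectation at most

$$
(\mathrm E\operatorname{tr}M^2)^{1/2}(\mathrm E\operatorname{tr}\Sigma^4)^{1/4}(\mathrm E\operatorname{tr}\Sigma^{-4})^{1/4}\le Cq\varepsilon .
$$

The term in square brackets equals $-\sum_{i,j}\operatorname{Cov}\{\Sigma_{ij},(\Sigma^{-1})_{ij}\mid y\}$, so it suffices to bound the corresponding variances. With $\Delta$ as in Lemma 5 and $Y=G_\circ^\top\Delta G_\circ$, the derivative of $\Sigma^{\pm1}$ along $\dot v$ is $\mp\Sigma^{\pm1/2}Y\Sigma^{\pm1/2}$. Its squared Frobenius norm is at most

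$$
\operatorname{tr}(\Sigma^{\pm2}Y^2)\le\operatorname{tr}(\Sigma^{\pm2}G_\circ^\top\Delta^2G_\circ).
$$

Sum over the columns $\dot v$ of $H^{-1/2}$ and apply (BL) to each entry. Lemma 5 and (10) then give

$$
\mathrm E\sum_{i,j}\operatorname{Var}\{(\Sigma^{\pm1})_{ij}\mid y\}\le\mathrm E\operatorname{tr}(\Sigma^{\pm2}M)\le Cq\varepsilon .
$$

**(c)** By A1, $\langle\eta_k\rangle$ and $\operatorname{Var}(\eta_k\mid y)$ are $O_p(1)$. For the constant field $a=\bar H^{-1}z_k$, integration by parts and the Cauchy-Schwarz inequality give

$$
\bar\tau_k^2\le\operatorname{Var}(\eta_k\mid y)\langle a^\top Ha\rangle .
$$

Since $\mathrm E(a^\top Ha)\le C\bar\tau_k$ and $m$ is bounded, $1/\operatorname{Var}(\eta_k\mid y)$ is also $O_p(1)$.

Suppose that the expected divergence tends to zero along a subsequence. By Pinsker's inequality, we can then choose outcomes $y$ along a further subsequence so that the conditional densities $f$ of $\eta_k$ converge almost everywhere to a nondegenerate normal density $\varphi$. Removing the factor $\exp(-e^{\eta_k})$ from $L_e$ leaves a log-concave function of $v$. By (LC), each $\log f(x)+e^x$ is therefore concave. Then $\log\varphi(x)+e^x$ would be concave, which is false. ∎

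### A.4 Proof of Theorem 3

After linear reparameterizations of $\beta$ and $\alpha$, we may assume $D=\mathrm{Id}$. Write $t=(t_1,t_2)$ for the two parts of $\theta_t-\theta_0$. Throughout, $t$ lies in a fixed ball, and constants may depend on its radius and on $p,r,q$. The matrices $A$, $\widetilde X$, $Q$ and $R_d$ are evaluated at $\theta_0$. We have

$$
\sum_k|\widetilde x_k|^2\le p,\qquad\|Q^{1/2}A\|\le1,\qquad\operatorname{tr}R_d^2=2|d|^2 .
$$

By A2 and A3, $\max_k(|x_k|+|\widetilde x_k|)\to0$ and $\sup_{|d|=1}\|R_d\|\to0$.

The precision matrix at $\theta_t$ thus lies between $\{1\pm o(1)\}Q$. The quantities in A2 are quadratic forms in $\bar I^{-1}$, and the two traces in A3 are monotone in $Q$. Consequently A1–A3 hold at $\theta_t$, with $2K$ in place of $K$, and the matrix $D$ at $\theta_t$ is $\mathrm{Id}+o(1)$.

We use the partially centered effect $v^\circ=v+At_1$ (see Papaspiliopoulos, Roberts and Sköld, 2007). Let $\mathrm P_t$ be the law of $(y,v^\circ)$ under $\theta_t$. With $\eta^0=X\beta_0+Zv^\circ$, the linear predictor is $\eta^0+\widetilde Xt_1$. Partition $L=(L_\theta,L_v)$, and put $\widetilde L=L_\theta-(L_vA,0)$. Then

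$$
L\gamma=L_\theta\theta_0+\widetilde Lt+L_vv^\circ,\qquad\widetilde L\widetilde L^\top+L_v\bar H^{-1}L_v^\top=\mathrm{Id}.
$$

Define the following functions of the data:

$$
\Lambda(t)=\ell(\theta_t)-\ell(\theta_0),\qquad\mu^\circ(t)=\mathrm E_t(L_vv^\circ\mid y),\qquad V^\circ(t)=\operatorname{Var}_t(L_vv^\circ\mid y),
$$

$$
\Gamma(t)=\big(-\nabla^2\Lambda(t),\ \nabla\mu^\circ(t),\ V^\circ(t)\big).
$$

Write $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$ for $\Gamma(0)$, and put $S=\nabla\Lambda(0)$.

**Step 1: contiguity and smoothness.** Put $\xi=Q^{1/2}v^\circ$, $\xi_t=Q^{1/2}At_1$ and $R=R_{t_2}$. The complete-data log-likelihood ratio $\log(d\mathrm P_t/d\mathrm P_0)$ is

$$
\begin{aligned}
\Lambda_c(t)={}&\sum_k\{y_k\widetilde x_k^\top t_1-b(\eta_k^0+\widetilde x_k^\top t_1)+b(\eta_k^0)\}+\tfrac12\{\log\det(\mathrm{Id}+R)-\operatorname{tr}R\}\\
&-\tfrac12(\xi^\top R\xi-\operatorname{tr}R)+\xi_t^\top(\mathrm{Id}+R)(\xi-\xi_t/2).
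\end{aligned}
$$

The supremum over the ball of $|\Lambda_c|$, and that of each derivative, has bounded moments of every order under $\mathrm P_{t'}$, uniformly for $t'$ in the ball. We check this term by term.

- The first sum vanishes at zero. Given $v^\circ$, its gradient at $t'$ has mean zero under $\mathrm P_{t'}$, with cumulants bounded by multiples of $\sum_k|\widetilde x_k|^2w_k$. Multiples of the same quantity bound all higher derivatives throughout the ball, and it has bounded moments by (7).
- The second term is nonrandom. It and its derivatives are bounded, because $\|R\|\le1/2$ and $\operatorname{tr}R_d^2=2|d|^2$.
- The rest is a polynomial in $t$. Its coefficients are polynomials of degree at most two in $\xi\sim N\{\xi_{t'},(\mathrm{Id}+R_{t_2'})^{-1}\}$. They have bounded means and variances, and hence bounded moments.

In particular, $\Lambda_c(t)$ is tight under both $\mathrm P_0$ and $\mathrm P_t$. These laws are therefore mutually contiguous for every bounded sequence $t$.

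Let $T_i$ be the $i$th coordinate of $L_vv^\circ$, standardized by its conditional mean and standard deviation under $\mathrm P_0$; zero rows of $L_v$ are omitted. These standard deviations are $O_p(1)$ by (BL) and (9). By (LC),

$$
\mathrm P_t(|T_i|>x)\le\mathrm P_t\{\Lambda_c(t)>x/2\}+e^{1-x/2}.
$$

So $T_i$ has bounded moments under $\mathrm P_t$.

For $Y\in\{1,T_i,T_iT_j\}$, put $\varphi_Y(t)=\mathrm E_0\{Y\exp\Lambda_c(t)\mid y\}$. The $L^1(\mathrm P_0)$ norm of any derivative of $\varphi_Y$ at $t$ is at most $\mathrm E_t|Y\mathcal P|$, where $\mathcal P$ is a polynomial in the derivatives of $\Lambda_c$. These norms are thus bounded. By the Sobolev embedding theorem, the $C^3$ norm on the ball is controlled by the integrals of the absolute derivatives up to order $p+r+4$. Hence $\varphi_Y$ has $C^3$ norm $O_p(1)$.

Jensen's inequality gives $\inf_t\varphi_1(t)\ge\exp\{-\mathrm E_0(\sup_t|\Lambda_c|\mid y)\}$. Since $\Lambda=\log\varphi_1$ and $\mathrm E_t(Y\mid y)=\varphi_Y/\varphi_1$, we conclude that $S$, $\Gamma$ and the Lipschitz constant of $t\mapsto\Gamma(t)$ are $O_p(1)$.

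**Step 2: identification of $\Gamma(t)$.** We claim that, at the true parameter,

$$
\begin{aligned}
-\nabla^2\ell&=\operatorname{diag}(J,F)+o_p(1),\\
L_v\dot\mu&=(-L_vH^{-1}Z^\top WX,\ 0)+o_p(1),\\
L_vV_\theta L_v^\top&=L_vH^{-1}L_v^\top+o_p(1).
\end{aligned} \tag{14}
$$

Lemma 7 and polarization give all entries that involve no derivative in $\alpha$.

The complete-data score for $\alpha$ in a unit direction $d$ is $g_d=-\frac12(\xi^\top R_d\xi-\operatorname{tr}R_d)$, and $\nabla_vg_d=-\dot Q_dv$. For a centered normal variable $Y$, (7) gives $\mathrm E(w_k^{-1}Y^2)\le\|w_k^{-1}\|_2\|Y\|_4^2\le C\,\mathrm EY^2$. Thus (BL), (8) and A3 yield

$$
\mathrm E\operatorname{Var}(g_d\mid y)\le\mathrm E(v^\top\dot Q_dH^{-1}\dot Q_dv)\le C\operatorname{tr}(\dot Q_d\bar H^{-1}\dot Q_dQ^{-1})\to0 . \tag{15}
$$

At $t=0$ we have

$$
\nabla^2\Lambda=\langle\nabla^2\Lambda_c\rangle+\operatorname{Var}(\nabla\Lambda_c\mid y),\qquad\nabla\mu^\circ=\operatorname{Cov}(L_vv,\nabla\Lambda_c\mid y).
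$$

The $\alpha\alpha$-block of $\nabla^2\Lambda_c(0)$ is $-F$. Its mixed entries have the form $s^\top A^\top Q^{1/2}R_d\xi$ and tend to zero in $L^2$. The conditional variances of $\nabla\Lambda_c(0)$ and $L_vv$ are $O_p(1)$. The remaining entries of (14) now follow from (15) and the Cauchy-Schwarz inequality.

Let

$$
\Gamma_*(t)=\big(\operatorname{diag}(J,\mathrm{Id}),\ (L_vA-L_vH^{-1}Z^\top WX,\ 0),\ L_vH^{-1}L_v^\top\big),
$$

where $W$, $H$ and $J$ are evaluated at the predictor $\eta^0+\widetilde Xt_1$ and the precision matrix at $\theta_t$. Up to additive constants, its entries are fixed linear combinations of values $\Phi(s,c)$ with $\nu$ bounded.

Applying (14) at $\theta_t$ gives $\Gamma(t)=\Gamma_*(t)+o_p(1)$ under $\mathrm P_t$, and hence under $\mathrm P_0$. By (13), $\Gamma_*(t)=\Gamma_*(0)+o_p(1)$. The Lipschitz bound of Step 1 then gives $\sup_t|\Gamma(t)-\Gamma_*(0)|=o_p(1)$. Thus, uniformly on balls,

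$$
\begin{aligned}
\Lambda(t)&=t^\top S-\tfrac12t^\top\Gamma_1t+o_p(1),&\nabla\Lambda(t)&=S-\Gamma_1t+o_p(1),\\
\mu^\circ(t)&=\mu^\circ(0)+\Gamma_2t+o_p(1),&V^\circ(t)&=\Gamma_3+o_p(1).
\end{aligned} \tag{16}
$$

By (10), $\Omega^{\pm1}=O_p(1)$. The special case $L=(\mathrm{Id},0)$ shows that $\Gamma_1$ is positive definite with probability tending to one, and that $\Gamma_1^{-1}=O_p(1)$.

**Step 3: the conditional law of the score.** We show that $\Gamma$ is asymptotically ancillary, and then use the argument of Sweeting (1980).

Take one standard normal vector $\xi$. For $0\le\lambda\le1$, put

$$
v_\lambda=Q^{-1/2}(\mathrm{Id}+\lambda R_{t_2})^{-1/2}\xi,\qquad\eta(\lambda)=X(\beta_0+\lambda t_1)+Zv_\lambda .
$$

These have the law of $(v,\eta)$ under $\theta_{\lambda t}$. Each derivative $\eta_k'(\lambda)$ is an affine function of $v_\lambda$. By A1–A3, $\mathrm E\eta_k'(\lambda)^2\le\delta^2$ for some positive $\delta\to0$, uniformly in $k$ and $\lambda$.

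Apply Lemma 5 at $\theta_{\lambda t}$, with $q=1$ and $Y_k=\eta_k'(\lambda)^2/(4\delta^2)$. This gives $\mathrm E\sum_k\Pi_{kk}\eta_k'(\lambda)^2\le C\delta^2$. By (12) and the Cauchy-Schwarz inequality, for bounded $\nu$,

$$
\mathrm E\left|\frac{d\Phi}{d\lambda}\right|\le\mathrm E\Big[|e|^2\Big\{\sum_k\Pi_{kk}|\eta_k'(\lambda)|+2\|R_{t_2}\|\Big\}\Big]\to0
$$

uniformly in $\lambda$. We have therefore coupled $\Gamma_*(t)$ under $\mathrm P_t$ with $\Gamma_*(0)$ under $\mathrm P_0$ so that their difference is $o_p(1)$. By Step 2, $\mathrm E_tf(\Gamma)-\mathrm E_0f(\Gamma)\to0$ for every bounded Lipschitz $f$.

Pass to any subsequence along which $\widetilde L$ converges and $(S,\Gamma)$ converges in law under $\mathrm P_0$. We use the same letters for the limits. By (16) and Le Cam's third lemma, the limits satisfy

$$
\mathrm E\{f(\Gamma)\exp(t^\top S-\tfrac12t^\top\Gamma_1t)\}=\mathrm Ef(\Gamma)
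$$

for all such $f$ and all $t$. Hence, in the limit,

$$
S\mid\Gamma\sim N(0,\Gamma_1). \tag{17}
$$

**Step 4: parts (a) and (b).** By Step 2, for a sufficiently large radius, $\Lambda$ is strictly concave on the ball and negative on its boundary with limiting probability as close to one as we wish. The stationary point nearest to $\theta_0$ then has the properties in (a). If $r=0$, then $L_e$ is log-concave in $(\beta,v)$, so $\ell$ is concave by (LC) and the maximum is global.

For any sequence as in (a), (16) gives $\widehat t=\widehat\theta-\theta_0=\Gamma_1^{-1}S+o_p(1)$. Put

$$
\omega(\Gamma)=(\widetilde L+\Gamma_2)\Gamma_1^{-1}(\widetilde L+\Gamma_2)^\top+\Gamma_3 .
$$

Block inversion gives $\Omega=\omega\{\Gamma_*(0)\}$, and (4) gives $L\widehat I^{-1}L^\top=\omega\{\Gamma(\widehat t)\}$. Both equal $\omega(\Gamma)+o_p(1)$. Furthermore,

$$
L(\widehat\gamma-\gamma)=(\widetilde L+\Gamma_2)\Gamma_1^{-1}S-\{L_vv-\mu^\circ(0)\}+o_p(1).
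$$

Apply Theorem 2(b) to a basis of the row space of $L_v$. By Pinsker's inequality, the conditional law given $y$ of the term in braces is within $o_p(1)$ of $N(0,\Gamma_3)$ in total variation. Since $(S,\Gamma)$ is a function of $y$, (17) shows that every subsequential limit of $L(\widehat\gamma-\gamma)$ is $N\{0,\omega(\Gamma)\}$ given $\Gamma$. This proves (b).

**Step 5: part (c).** By contiguity, (b) applies at $\theta_t$ for every bounded sequence $t$, after rescaling $L$ by a matrix $\mathrm{Id}+o(1)$. By Step 3, the law of $\Omega$ is asymptotically unchanged. This proves attainment.

For the lower bound we follow the usual argument for mixed normal experiments (Jeganathan, 1982). Assume $\psi\le1$, and put

$$
\psi^*(x,V)=\mathrm E\psi(x+V^{1/2}\xi),\qquad x=\check\zeta-L_\theta\theta_0-\mu^\circ(0).
$$

By Theorem 2(b) at $\theta_t$, (16) and contiguity, the risk at $\theta_t$ equals

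$$
\mathrm E_0\big[\exp\{\Lambda(t)\}\,\psi^*\{x-(\widetilde L+\Gamma_2)t,\Gamma_3\}\big]+o(1),
$$

uniformly for $|t|\le\rho$.

Let $\pi$ be the $N(0,\sigma^2\mathrm{Id})$ density. The maximal risk is at least the integral of the risk against $\pi$ over $|t|\le\rho$. Exchange this integral with the expectation, and let $\mathcal E(t)=\exp(t^\top S-\frac12t^\top\Gamma_1t)$. The product $\pi\mathcal E$ is proportional to a normal density with precision $\Gamma_1+\sigma^{-2}\mathrm{Id}$. Let $\omega_\sigma$ be $\omega(\Gamma)$ with this matrix in place of $\Gamma_1$. By (16) and Anderson's lemma, the nonnegative random variable under the expectation is at least

$$
\psi^*(0,\omega_\sigma)\int\pi\mathcal E\,dt-\int_{|t|>\rho}\pi\mathcal E\,dt-o_p(1).
$$

Along any subsequence as in Step 3, the limit satisfies $\mathrm E\{\mathcal E(t)\mid\Gamma\}=1$. Fatou's lemma, applied to the positive part of the last display, bounds the lower limit of the maximal risk from below by

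$$
\mathrm E\psi^*(0,\omega_\sigma)-\int_{|t|>\rho}\pi\,dt .
$$

As $\sigma\to\infty$, the first term tends to $\mathrm E\psi^*\{0,\omega(\Gamma)\}=\lim\mathcal R$. This convergence is uniform over subsequential limits, because $\Gamma$ and $\Gamma_1^{-1}$ are tight. Let $\rho\to\infty$ and then $\sigma\to\infty$. ∎

### A.5 Proof of Theorem 4

**(a)** We keep the notation of A.4 and work under $\mathrm P_0$. Let $\mu=\mu_{\theta_0}$, evaluate $H$ at the true $(\theta_0,v)$, and write $|x|_H^2=x^\top Hx$. We localize the mode by a self-concordance argument, as in Bach (2010).

Put $g_k=z_k^\top(v-\mu)$. By (BL), (LC) and (9), $\|g_k\|_j\le C_j\bar\tau_k^{1/2}$. By A1 and Jensen's inequality, $\mathrm E\exp(j|g_k|)\le C_j$. In particular, $\mathrm E\sum_k(g_k^4+\tau_k^2)\le C\chi$, so $\max_k|g_k|$ and $\max_k\tau_k$ are $o_p(1)$.

Let $U_t(v^\circ)$ be the negative log-density of $(y,v^\circ)$ under $\mathrm P_t$. Note that $|z_k^\top x|\le\tau_k^{1/2}|x|_H$. On any set where $|t|$ and $|v^\circ-\mu|_H$ are bounded, all linear predictors are therefore within $o_p(1)$ of their true values. On such a set, $\nabla^2U_t$ lies between $\{1\pm o_p(1)\}H$.

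Since $\langle\nabla U_0\rangle=0$, we have $\nabla U_0(\mu)=Z^\top f$, where $f_k=b'(\langle\eta_k\rangle)-\langle b'(\eta_k)\rangle$. Taylor's theorem gives $|f_k|\le b''(\langle\eta_k\rangle)\langle g_k^2\exp|g_k|\rangle$. By Hölder's inequality,

$$
\mathrm E|\nabla U_0(\mu)|_{H^{-1}}^2\le\mathrm E\sum_kf_k^2/w_k\le C\chi\to0 .
$$

Next,

$$
\nabla U_t(\mu)-\nabla U_0(\mu)=Z^\top\{b'(\langle\eta\rangle+\widetilde Xt_1)-b'(\langle\eta\rangle)\}-(Q+\dot Q_{t_2})At_1+\dot Q_{t_2}\mu .
$$

In the $H^{-1}$ norm, the first two terms are $O_p(1)$ uniformly on balls, because $\sum_kw_k|\widetilde x_k|^2=O_p(1)$ and $\|Q^{1/2}A\|\le1$. The third is $o_p(1)$ by the calculation in (15), which applies to $\mu$ because $\|c^\top\mu\|_4\le\|c^\top v\|_4$ for every $c$.

By convexity, the minimizer $\widetilde v^\circ(t)=\widetilde v_{\theta_t}+At_1$ of $U_t$ satisfies

$$
\sup_t|\widetilde v^\circ(t)-\mu|_H=O_p(1),\qquad|\widetilde v^\circ(0)-\mu|_H=o_p(1).
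$$

Hence $L_v\widetilde v^\circ(0)=\mu^\circ(0)+o_p(1)$. Also, the weights at the mode are $\{1+o_p(1)\}w_k$, uniformly in $k$ and $t$.

Let $\widetilde W$ and $\widetilde H$ be evaluated at the mode. The derivatives of $\widetilde v_\theta$ are $-\widetilde H^{-1}Z^\top\widetilde WX$ in $\beta$, and $-\widetilde H^{-1}\dot Q_d\widetilde v_\theta$ in the direction $d$ of $\alpha$. For the latter,

$$
|\dot Q_d\widetilde v_\theta|_{H^{-1}}\le|\dot Q_d\mu|_{H^{-1}}+\|R_d\|\,|Q^{1/2}(\widetilde v_\theta-\mu)|=o_p(1).
$$

With (13), this gives $\nabla_tL_v\widetilde v^\circ(t)=\Gamma_2+o_p(1)$ and $L_v\widetilde H^{-1}L_v^\top=\Gamma_3+o_p(1)$, uniformly on balls. Therefore $L(\widetilde\gamma-\widehat\gamma)=o_p(1)$. By the last sentence of A.1, the two variance estimators also differ by $o_p(1)$. Contiguity extends both statements to $\mathrm P_t$, and (a) follows.

**(b)** Let $\theta$ range over a compact neighborhood of $\theta_0$, and let $\langle\cdot\rangle$ be the conditional expectation at $\theta$. The negative conditional log-density of $\eta_i=\beta+v_i$ has derivative

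$$
m_0e^{\eta_i}-y_{i+}+\alpha(\eta_i-\beta),\qquad y_{i+}=\sum_jy_{ij}.
$$

This derivative has conditional mean zero and vanishes at the mode $\widetilde\eta_i$. With $x=\eta_i-\widetilde\eta_i$, subtracting the two equations gives

$$
\widetilde\eta_i-\langle\eta_i\rangle=\frac{m_0e^{\widetilde\eta_i}}{m_0e^{\widetilde\eta_i}+\alpha}\,\langle e^x-1-x\rangle\ge0 . \tag{18}
$$

Suppose that $1\le y_{i+}/m_0\le2$. Then $\widetilde\eta_i$ is bounded, since it lies between $\beta$ and $\log(y_{i+}/m_0)$. Within unit distance of the mode, the second derivative of the negative log-density is at most $Cm$. The conditional density is therefore at most $C\sqrt m$, and $|x|\ge1/(4C\sqrt m)$ with conditional probability at least one half. So (18) is at least $c_1/m$ for a constant $c_1>0$.

The proportion of such clusters converges in probability to $\mathrm P(1\le e^{\eta_1}\le2)>0$. Average (18) over $i$ at $\theta=\widehat\theta$. For some $c_2>0$, with probability tending to one,

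$$
\sqrt{nm_0}\,(\widetilde\zeta-\widehat\zeta)\ge c_2\sqrt{n/m}.
$$

For $L=(1,0,n^{-1},\dots,n^{-1})$, the first column of $\bar I$ is $nm_0L^\top$, so $L\bar I^{-1}L^\top=1/(nm_0)$. By Theorem 3(b), $\sqrt{nm_0}\,(\widehat\zeta-\zeta)$ is tight, and each of its subsequential limits is a scale mixture of nondegenerate centered normal laws. Both assertions follow. ∎
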